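# Learning positive definite preconditioners along a sequence of indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of symmetric nonsingular, possibly indefinite, linear systems. The matrices are available only through products with vectors, and they need not be close to one another. We propose a randomized rule which updates a positive definite preconditioner by means of Krylov subspace methods, and we compare it with an unknown sequence of positive definite reference preconditioners. The rule is given upper bounds on their spectral range and on the condition numbers they achieve. In exact arithmetic, its expected total number of products is at most $1+\gamma$ times the sum of their classical MINRES iteration bounds, plus a term proportional to the distance they travel. For a fixed reference preconditioner, the latter term does not grow with the number of systems. For references of the form identity plus low rank, limited memory suffices. A lower bound for all randomized methods shows that, for fixed $\gamma$ and the ordinary condition number, the coefficient of the distance term in the indefinite case is optimal up to logarithmic factors.

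## 1 Introduction

We study preconditioners for a sequence of large symmetric systems $A_kx=b_k$, when the only access to $A_k$ is a routine for the product $A_kv$. Such sequences arise in truncated Newton methods for nonconvex problems and in the solution of KKT conditions. The matrices are often indefinite, while a solver such as MINRES [20] requires a positive definite preconditioner.

Fasano and Roma [9] build one from $h$ steps of a Krylov subspace method. Its simplest form is $(I-R_hR_h^T)+R_h|T_h|^{-1}R_h^T$, which becomes $|A|^{-1}$ when $h=n$ (see also [24]). They suggest computing it on the first system of a sequence and reusing it on the others. This raises the question we address: *if a sequence admits a good common preconditioner, or a slowly changing one, can Krylov subspace methods match it without being told what it is?*

Let $\kappa[MA]$ be the ratio of the largest to the smallest modulus of the eigenvalues of $MA$. For positive definite matrices, $\kappa[A_1^{-1}A_2]\le\kappa[NA_1]\,\kappa[NA_2]$ for every $N\succ0$. Thus a perfect preconditioner for one system is informative about the others. This fails in the indefinite case. Take

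$$
A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}t&1\\1&0\end{pmatrix},\qquad N=\begin{pmatrix}1/t&0\\0&t\end{pmatrix},\qquad t>1 .
$$

Then $\kappa[NA_1]=1$ and $\kappa[NA_2]<3$, whereas $|A_1|^{-1}=I$ leaves $A_2$ with a condition number above $t^2$.

Nonetheless, the question has a positive answer in terms of the classical iteration bounds. Let the reference preconditioners $N_1,\dots,N_s$ have eigenvalues in $[e^{-\rho},e^{\rho}]$, with $\rho\ge1$, and let $\kappa[N_kA_k]\le K$. Our method is given $\rho$ and $K$, but not the $N_k$. For any $\gamma\in(0,1]$, in exact arithmetic, it solves all the systems to relative residual $\varepsilon$ with an expected number of products at most

$$
(1+\gamma)\sum_{k=1}^s\Big(2+\kappa[N_kA_k]\log\frac{2e^\rho}{\varepsilon}\Big)\;+\;c\,K\Big(\frac{\rho+\log(n/(\gamma\varepsilon))}{\gamma}\Big)^4P. \tag{1.1}
$$

Here $c$ is an absolute constant, and $P$ is the sum over $k$ of the absolute logarithms of the eigenvalues of $N_{k-1}^{-1}N_k$, with $N_0=I$. The sum in (1.1) is the usual MINRES bound for a user who receives every $N_k$ for free. Only the motion of the reference preconditioners is charged, so the matrices and their inertia may jump at every step.

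Theorem 2.5 also discounts a prescribed number of large outlying eigenvalues, gives the square root of the condition number for definite sequences, and bounds the storage. Corollary 2.6 covers nonsymmetric matrices. Theorem 2.7 shows that a term of order $KP$ is unavoidable.

Limited memory preconditioners and recycling methods for sequences are developed in [11, 12, 18] and surveyed in [23]. The recent paper [6] analyzes the reuse of spectral information on a nearby positive definite matrix. Closest to our viewpoint are [15], where the relaxation parameter of SOR is learned along a positive definite sequence, and [10], where a gradient method asymptotically matches the unaccelerated rate of the best fixed scaling on one strongly convex problem. Near-optimal structured preconditioners for one positive definite matrix are computed in [14]. Multiplicative updates from random probes of indefinite Hessians appear in [16]. We know of no earlier guarantee of the type (1.1) for indefinite sequences.

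Several of our tools have a history. Improving the preconditioner when the solver is slow is an idea of [8]. The geodesic convexity of condition numbers is studied in [7], and the convexity used in Lemma 2.1 is akin to that in [22]. Our accounting is a path length analysis of online gradient descent [26], carried out in the geometry of positive definite matrices [2, 13, 25]. Our compression step adapts the shrinkage of [17]. The main new point is that suitable random Krylov runs give a low rank direction which, on average, points toward *every* sufficiently better preconditioner at once. Their cost is governed by $K$, however poor the current preconditioner is.

Section 2 contains our class of preconditioners, its analysis and the lower bound. Section 3 gives conclusions and open questions.

As for notation, $\Lambda[X]$ is the spectrum of $X$ and $\langle X,Y\rangle=\mathrm{tr}[XY]$. The Euclidean (or spectral), Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For $M\succ0$ and $A$ symmetric, $\sigma_1[MA]\ge\dots\ge\sigma_n[MA]$ are the moduli of the eigenvalues of $MA$. Functions of symmetric matrices are defined spectrally, and $t_+=\max\{t,0\}$.

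## 2 Our class of updated preconditioners

We begin with the setting and four preliminary lemmas, and then define the preconditioners. Consider the systems

$$
A_kx=b_k,\qquad k=1,\dots,s, \tag{2.1}
$$

where $A_k\in\mathbb R^{n\times n}$ is symmetric and nonsingular and $b_k\neq0$. Given $\varepsilon\in(0,1)$, we must find $x_k$ with

$$
\|b_k-A_kx_k\|\le\varepsilon\|b_k\| \tag{2.2}
$$

before the next system is disclosed. Arithmetic is exact throughout.

Set $\nu=2$. If all the $A_k$ are known to be positive definite, we may set $\nu=1$ instead. Fix $\rho\ge1$ and $q\in\{1,\dots,n\}$, and define

$$
\mathcal B=\{M:\ e^{-\rho}I\preceq M\preceq e^{\rho}I\},\qquad
\chi(M,A)=\left(\frac{(\sigma_1[MA]\cdots\sigma_q[MA])^{1/q}}{\sigma_n[MA]}\right)^{\nu/2}.
$$

For $q=1$ we have $\chi=\kappa[MA]^{\nu/2}$. Larger values of $q$ reduce the effect of large outliers.

We recall a classical estimate (see e.g. [1]). If $S\succ0$ has eigenvalues $s_1\ge\dots\ge s_n$, then for each integer $j\ge0$ there is a polynomial $f$ with

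$$
\deg f\le q-1+j,\qquad f(0)=1,\qquad \|f(S)\|\le2\exp\big(-2j\sqrt{s_n/s_q}\big). \tag{2.3}
$$

It is the product of $\prod_{i<q}(1-t/s_i)$ and the Chebyshev residual polynomial for $[s_n,s_q]$.

Apply (2.3) to $S=(M^{1/2}AM^{1/2})^\nu$, with $M\in\mathcal B$. Passing from the $M$-norm to the Euclidean norm changes relative residuals by a factor at most $e^\rho$. Hence MINRES, preconditioned by $M$ and started at zero, satisfies (2.2) within $\nu(q-1+j)$ iterations whenever

$$
j\ge\ell\,\chi(M,A),\qquad\text{where}\quad \ell=\tfrac12\log(2e^\rho/\varepsilon). \tag{2.4}
$$

Each iteration uses one product. Thus $\nu(q+\ell\chi(M,A))$ products suffice, and this is the bound we wish to match.

For $M,N\succ0$ let

$$Z(M,N)=\log(M^{-1/2}NM^{-1/2}),\qquad \delta(M,N)=\|Z(M,N)\|_1,\qquad \Phi(M,N)=\tfrac12\|Z(M,N)\|_F^2 .
$$

Both $\delta$ and $\Phi$ depend only on $\Lambda[M^{-1}N]$, and both are symmetric in their arguments. For $M,N\in\mathcal B$ we have $\|Z(M,N)\|\le2\rho$.

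**Assumption 2.1** *Besides $\varepsilon,\nu,\rho,q$, the method is given $K\ge1$, $\gamma\in(0,1]$ and an integer $0\le h\le n$. There are reference preconditioners $N_1,\dots,N_s\in\mathcal B$, unknown to the method, such that:*

- *$\chi_k:=\chi(N_k,A_k)\le K$ for all $k$;*
- *either $h=n$, or $h\ge32\|\log N_k\|_1/\gamma$ for all $k$;*
- *the triple $(A_k,b_k,N_k)$ may depend on all that happened before the $k$-th system is posed, but not on random draws made afterwards.*

*We set $N_0=I$ and $P=\sum_{k=1}^s\delta(N_{k-1},N_k)$.*

**Remark 2.1** If the sequence (2.1) is fixed in advance, the $N_k$ may be chosen with full knowledge of it. The last condition also allows a Newton method, with $A_k$ the Hessian at the current iterate and $N_k$ a function of that iterate. Note that $\delta(N,N')\le2\rho\,\mathrm{rank}(N-N')$ on $\mathcal B$.

The first lemma holds for every inertia. It requires weights ordered according to the *moduli* of the eigenvalues.

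**Lemma 2.1** *Let $A$ be symmetric and nonsingular, $M,N\succ0$ and $Z=Z(M,N)$. Let $v_1,\dots,v_n$ be any orthonormal eigenvectors of $B=M^{1/2}AM^{1/2}$, ordered by nonincreasing modulus of the eigenvalues. Then, for all real $w_1\ge\dots\ge w_n$,*

$$
\sum_i w_i\,v_i^TZv_i\;\le\;\sum_i w_i\big(\log\sigma_i[NA]-\log\sigma_i[MA]\big).
$$

**Proof:** For constant weights equality holds, as one sees by taking determinants. By summation by parts, it then suffices to treat $w_1=\dots=w_j=1$, with the other weights zero.

Put $B_t=e^{tZ/2}Be^{tZ/2}$, so that $B_1$ is symmetric and similar to $NA$. Let $\varphi(t)=\log\|\wedge^jB_t\|$, the sum of the logarithms of the $j$ largest singular values of $B_t$. The matrix $\wedge^jB_t$ is an entire function of $t$. Its norm depends only on $\mathrm{Re}\,t$, since $e^{iyZ/2}$ is unitary for real $y$. By the three lines theorem, $\varphi$ is convex on $\mathbb R$.

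Let $V=(v_1\cdots v_j)$ and $\psi(t)=\log|\det[V^TB_tV]|$. Then $\psi\le\varphi$ and $\psi(0)=\varphi(0)$. Since the columns of $V$ are eigenvectors of $B$, we have $\psi'(0)=\mathrm{tr}[V^TZV]$. Therefore $\varphi(1)-\varphi(0)\ge\varphi'(0+)\ge\mathrm{tr}[V^TZV]$. □

**Lemma 2.2** *Let $M,N\succ0$, $Z=Z(M,N)$, $X=X^T$ and $M_t=M^{1/2}e^{tX}M^{1/2}$. Then:*

*a) $\tfrac12\|X\|_F^2\;\le\;\Phi(M_1,N)-\Phi(M,N)+\langle X,Z\rangle\;\le\;\tfrac12(1+\|Z\|+\|X\|)\|X\|_F^2$;*

*b) $\|\log M_1\|_1\le\|\log M\|_1+\|X\|_1$, and $\delta$ satisfies the triangle inequality;*

*c) if $M,M',N\in\mathcal B$, then $|\Phi(M',N)-\Phi(M,N)|\le2\rho\,\delta(M,M')$.*

**Proof:** The matrix $E_t=e^{-tX/2}e^Ze^{-tX/2}$ is similar to $M_t^{-1}N$, and $E_t'=-\frac12(XE_t+E_tX)$. Hence

$$
\frac{d}{dt}\Phi(M_t,N)=-\langle X,\log E_t\rangle. \tag{2.5}
$$

Work in an eigenbasis of $E_t$, with eigenvalues $e^{y_i}$. The divided difference formula for the derivative of the matrix logarithm gives

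$$
\frac{d^2}{dt^2}\Phi(M_t,N)=\sum_{i,j}X_{ij}^2\,\frac{y_i-y_j}{2}\coth\frac{y_i-y_j}{2}.
$$

Now $1\le y\coth y\le1+|y|$, and $|y_i|\le\|Z\|+\|X\|$ for $t\in[0,1]$. This proves a).

For b), write $X=X_+-X_-$ with positive and negative parts. Let $y_i$, $y_i'$, $\bar y_i$ be the ordered logarithms of the eigenvalues of $M$, $M_1$ and $M^{1/2}e^{X_+}M^{1/2}$. Then $\bar y_i\ge\max\{y_i,y_i'\}$ and $\sum(\bar y_i-y_i)=\mathrm{tr}[X_+]$. Thus $\sum(y_i'-y_i)_+\le\mathrm{tr}[X_+]$, and likewise $\sum(y_i-y_i')_+\le\mathrm{tr}[X_-]$. This proves the first claim. The triangle inequality follows, because $\delta$ is invariant under congruence.

For c), take $X=Z(M,M')$, so that $M_1=M'$. For $t\in[0,1]$ we have $e^{\pm tX}\preceq(1-t)I+te^{\pm X}$, whence $M_t\in\mathcal B$. So $\|\log E_t\|\le2\rho$, and we integrate (2.5). □

We next define a compression which limits both the range and the rank. Let $M=\sum e^{y_i}v_iv_i^T$ be a spectral decomposition. Let $\theta$ be the $(h+1)$-th largest of the $|y_i|$, with $\theta=0$ if $h=n$. Set

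$$
\mathcal C[M]=\sum_i e^{y_i'}v_iv_i^T,\qquad y_i'=\mathrm{sign}(y_i)\min\{\rho,(|y_i|-\theta)_+\}.
$$

**Lemma 2.3** *The matrix $M'=\mathcal C[M]$ lies in $\mathcal B$, and $\mathrm{rank}(M'-I)\le h$. Moreover, for every $N\in\mathcal B$,*

$$
\|\log M'\|_1\le\|\log M\|_1-h\theta,\qquad \Phi(M',N)\le\Phi(M,N)+\theta\|\log N\|_1 .
$$

**Proof:** Only the last inequality is not immediate. Order the $y_i$ decreasingly. Then both $y_i'$ and $w_i=y_i-y_i'$ are nonincreasing in $i$. With $Y=\sum w_iv_iv_i^T$ we have $M=M'^{1/2}e^YM'^{1/2}$.

Let $y_i^*$ be the decreasing logarithms of the eigenvalues of $N$. Lemma 2.2 a), followed by Lemma 2.1 with $A=I$, gives

$$
\Phi(M',N)-\Phi(M,N)\le\langle Y,Z(M',N)\rangle\le\sum_iw_i(y_i^*-y_i').
$$

If $|y_i'|=\rho$, the $i$-th term is nonpositive, because $|y_i^*|\le\rho$ and $w_iy_i'\ge0$. Otherwise $|w_i|\le\theta$ and $w_iy_i'\ge0$, so the term is at most $\theta|y_i^*|$. □

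The last lemma shows that random subspace iteration produces the ordered weights needed in Lemma 2.1. No spectral gap is required.

**Lemma 2.4** *Let $S=\sum s_iv_iv_i^T$ be a spectral decomposition with $s_1\ge\dots\ge s_n>0$, and let $p\ge2$. Let $G\in\mathbb R^{n\times r}$, $r\le n$, be standard Gaussian, and let $U$ be an orthonormal basis of the range of $S^pG$. Then*

$$
\tfrac1r\,\mathbb E[UU^T]=\sum_i\pi_iv_iv_i^T,\qquad \tfrac1r\ge\pi_1\ge\dots\ge\pi_n\ge0,\qquad\sum_i\pi_i=1 .
$$

*Moreover, $D=\frac1r\sum_{i\le r}\log s_i-\frac1r\mathrm{tr}[U^T(\log S)U]$ is nonnegative, and*

$$
\mathbb E\,e^{D/2}\le(16n)^{1/(4p)},\qquad \mathbb E\,D\le\frac{\log(16n)}{2p}.
$$

**Proof:** We may take $S$ diagonal. Changing the signs of the rows $g_i^T$ of $G$ shows that $\mathbb E[UU^T]$ is diagonal. The entry

$$
(UU^T)_{ii}=\max_{x\ne0}\frac{s_i^{2p}(g_i^Tx)^2}{\sum_js_j^{2p}(g_j^Tx)^2}
$$

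is at most 1, increases with $s_i$ and decreases with the other $s_j$. Since the rows are exchangeable, $s_i\ge s_j$ implies $\pi_i\ge\pi_j$. The diagonal entries lie in $[0,1]$ and sum to $r$, which also gives $D\ge0$.

By the Cauchy–Binet formula, $\psi(t)=\log\det[G^TS^{2t}G]$ is convex, and

$$
\psi(p)\ge2p\sum_{i\le r}\log s_i+\log\big(\det[G_1]^2\big),
$$

where $G_1$ consists of the first $r$ rows of $G$. Also $\psi'(p)=2\,\mathrm{tr}[U^T(\log S)U]$. From $p\psi'(p)\ge\psi(p)-\psi(0)$ we obtain

$$
D\le\frac{\log(a/b)}{2p},\qquad a=\det[G^TG]^{1/r},\quad b=|\det[G_1]|^{2/r}.
$$

Since $a\le\mathrm{tr}[G^TG]/r$, we have $\mathbb E\,a^{1/4}\le n^{1/4}$. The variable $b$ is the geometric mean of chi-square variables with $1,\dots,r$ degrees of freedom. The arithmetic–geometric mean inequality thus gives $\mathbb E\,b^{-1/4}\le\mathbb E|g|^{-1/2}<2$, with $g$ a standard normal variable. By Cauchy–Schwarz, $\mathbb E(a/b)^{1/8}\le(16n)^{1/8}$. Jensen's inequality yields both claims. □

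We can now introduce our preconditioners. They have the form

$$
M=(I-RR^T)+R\,e^{\Theta}R^T, \tag{2.6}
$$

where $R$ has at most $h$ orthonormal columns and $\Theta$ is diagonal with $\|\Theta\|\le\rho$. This is the structure of [9, (2.21)], but $R$ and $\Theta$ now evolve along the sequence. The parameters are

$$
\xi=\frac\gamma{16},\qquad \eta=\frac{\xi}{4\rho},\qquad p=\Big\lceil\frac{\log(16n)}{\xi}\Big\rceil,\qquad \tau=\frac1{pn}\Big(\frac{\xi}{36\rho}\Big)^2,
$$

$$
J=q+\lceil10\ell K\rceil,\qquad L=\frac J\ell,\qquad W=\nu J+2p\Big(3q+\frac{L}{\sqrt\xi}\log\frac2\tau\Big).
$$

An **update** of $M$ on the $k$-th system uses $C=(M^{1/2}A_kM^{1/2})^\nu\succ0$ and fresh random draws.

1. Draw a standard Gaussian $G\in\mathbb R^{n\times q}$ and compute an orthonormal basis $U$ of the range of $C^pG$. Set $\beta=\det[U^TCU]^{1/q}$ and $\alpha=\xi\beta/L^2$.
2. Draw a standard Gaussian $z_0\in\mathbb R^n$. For $i=1,\dots,p$, compute $z_i$ by applying MINRES to $(C+\alpha I)z=z_{i-1}$ until the relative residual is at most $\tau$. Set $u=z_p/\|z_p\|$.
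3. Set $X=uu^T-\frac1qUU^T$ and replace $M$ by $\mathcal C[M^{1/2}e^{\eta X}M^{1/2}]$.

The method starts with $M=I$ and proceeds by **rounds**. A round on the $k$-th system has two steps.

1. Run MINRES on (2.1), preconditioned by $M$ and started at zero, until (2.2) holds or $\nu(q-1+J)$ iterations are spent. If it succeeds at iteration $i$, let $j$ be the least nonnegative integer with $i\le\nu(q+j)$. If it fails, let $j=J$.
2. With probability $\xi\nu j/W$, update $M$.

After a success the method passes to the next system. After a failure it starts another round on the same one.

**Theorem 2.5** *Suppose that Assumption 2.1 holds, and let*

$$
\Psi_k(M)=\Phi(M,N_k)+\tfrac\xi2\|\log M\|_1 .
$$

*Then the method has the following properties:*

*a) the preconditioner always has the form (2.6), and $O(h+q)$ vectors of length $n$ are stored;*

*b) an update on the $k$-th system uses at most $W$ products on average, and its result $M^+$ satisfies*

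$$
\mathbb E\,\Psi_k(M^+)\le\Psi_k(M)-\frac{2\eta}{\nu}\log\frac{\min\{\chi(M,A_k),L\}}{e^{4\xi}\chi_k},
$$

*both expectations being conditional on the past;*

*c) with probability one all the systems are solved, and the total number $T$ of products satisfies*

$$
\mathbb E\,T\le(1+\gamma)\,\mathbb E\sum_{k=1}^s\nu(q+\ell\chi_k)\;+\;\frac{9\rho^2W}{\xi^2}\,\mathbb E\,P. \tag{2.7}
$$

*The coefficient of $\mathbb E\,P$ is at most $c\,(q+K)(\omega/\gamma)^4$, where $\omega=\rho+\log(n/(\gamma\varepsilon))$ and $c$ is an absolute constant.*

**Proof:** Item a) follows from Lemma 2.3. Indeed, the range of $M^{1/2}e^{\eta X}M^{1/2}-I$ lies in the span of $R$, $U$ and $u$, so the compression needs an eigenproblem of order at most $h+q+1$. MINRES stores a fixed number of vectors.

To prove b), write $\chi=\chi(M,A_k)$ and $Z=Z(M,N_k)$, and let $v_i$ be as in Lemma 2.1. Put

$$
c_i=\sigma_i[MA_k]^\nu,\qquad c_i^*=\sigma_i[N_kA_k]^\nu,
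$$

and let $\bar c$, $\bar c^*$ be the geometric means of the first $q$ of these numbers. Then $Cv_i=c_iv_i$, $\bar c/c_n=\chi^2$ and $\bar c^*/c_n^*=\chi_k^2$.

Let $D$ be the variable of Lemma 2.4 for $S=C$ and $r=q$. By the choice of $p$, we have $\mathbb E\,D\le\xi/2$ and $\mathbb E\,e^{D/2}\le e^{\xi/4}$. Moreover

$$
e^{-D}\bar c\le\beta\le\bar c . \tag{2.8}
$$

The upper bound is Cauchy interlacing. For the lower bound, apply $\log(x^TCx)\ge x^T(\log C)x$ to the unit Ritz vectors $x$ of $C$ in the range of $U$.

We first count the products. Step 1 uses $\nu q(p+1)$ of them. By (2.3), each solve of Step 2 takes at most

$$
q+\tfrac12\sqrt{1+c_q/\alpha}\,\log(2/\tau)
$$

iterations, with $\nu$ products each. By (2.8), $1+c_q/\alpha\le2L^2e^D/\xi$. Since $e^{\xi/4}\le\sqrt2$, the expected total is at most $W$.

Next we estimate $\mathbb E\langle X,Z\rangle$. Lemma 2.4 provides nonincreasing weights $\pi_i\le1/q$ for $U$. Lemma 2.1 then gives

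$$
\nu\,\mathbb E\big\langle\tfrac1qUU^T,Z\big\rangle\le\sum_i\pi_i(\log c_i^*-\log c_i)\le\log\bar c^*-\log\bar c+\frac\xi2. \tag{2.9}
$$

Now condition on $G$, and let $S=(C+\alpha I)^{-1}$ and $\hat u=S^pz_0/\|S^pz_0\|$. Lemma 2.4 with $r=1$ gives $\mathbb E[\hat u\hat u^T]=\sum\pi_i'v_iv_i^T$, where the $\pi_i'$ are nondecreasing and

$$
\sum_i\pi_i'\log(c_i+\alpha)\le\log(c_n+\alpha)+\xi/2 .
$$

By (2.8), $c_n+\alpha\le(1+\xi)\bar c/\min\{\chi,L\}^2$. Lemma 2.1 with $w_i=-\pi_i'$ therefore yields

$$
\nu\,\mathbb E[\hat u^TZ\hat u]\ge\sum_i\pi_i'(\log c_i^*-\log c_i)\ge\log c_n^*-\log\bar c+2\log\min\{\chi,L\}-\frac{3\xi}2. \tag{2.10}
$$

The last expression does not depend on $G$, so the bound also holds without conditioning.

It remains to account for the inexact solves. We have $z_i=S(z_{i-1}+e_i)$ with $\|e_i\|\le\tau\|z_{i-1}\|$. Hence

$$
\|z_p-S^pz_0\|\le\big((1+\tau)^p-1\big)\|S\|^p\|z_0\|\le2p\tau\|S\|^p\|z_0\|.
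$$

On the other hand, $\|S^pz_0\|\ge\|S\|^p|v_n^Tz_0|$. With $\zeta=\|z_0\|/|v_n^Tz_0|$ it follows that

$$
\|u-\hat u\|\le\min\{2,4p\tau\zeta\}\le\sqrt{8p\tau\zeta}.
$$

The component $v_n^Tz_0$ is independent of the others, so $\mathbb E\sqrt\zeta\le1+2n^{1/4}\le3n^{1/4}$. Therefore $\mathbb E\|u-\hat u\|\le\xi/(4\rho)$. As $\|Z\|\le2\rho$, replacing $\hat u$ by $u$ changes the left side of (2.10) by at most $2\xi$. Subtracting (2.9), we conclude that

$$
\mathbb E\langle X,Z\rangle\ge\frac2\nu\Big(\log\frac{\min\{\chi,L\}}{\chi_k}-2\xi\Big). \tag{2.11}
$$

Observe that $\|X\|\le1$, $\|X\|_F^2\le2$ and $\|X\|_1\le2$. Apply Lemma 2.2 to $\eta X$. Before compression, $\Phi$ changes by at most

$$
-\eta\langle X,Z\rangle+4\rho\eta^2=-\eta\langle X,Z\rangle+\xi\eta,
$$

and $\frac\xi2\|\log M\|_1$ grows by at most $\xi\eta$. By Lemma 2.3, the compression changes $\Psi_k$ by at most $\theta(\|\log N_k\|_1-\xi h/2)$. This is nonpositive by Assumption 2.1. Thus

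$$
\Psi_k(M^+)\le\Psi_k(M)-\eta\langle X,Z\rangle+2\xi\eta,
$$

and b) follows from (2.11) and $\nu\le2$.

For c), consider a round on the $k$-th system. Its outcome and its index $j$ are determined before any random draw of that round. If $j\ge1$, then (2.2) was not met within $\nu(q-1+j)$ iterations. So (2.4) gives $j/\ell\le\min\{\chi(M,A_k),L\}$.

Let $\Delta$ be the change of $\Psi_k$ during the round, and let $\Gamma=\nu W/(2\eta\xi)$. The update takes place with probability $\xi\nu j/W\le1$. By b), it contributes at most $\xi\nu j$ expected products, and

$$
\Gamma\,\mathbb E\,\Delta\le-\nu j\log\frac{j}{e^{4\xi}\ell\chi_k}, \tag{2.12}
$$

where the right side is zero for $j=0$. Let $t$ be the number of products in the round. We distinguish two cases.

*The round succeeds.* Then $\mathbb E\,t\le\nu q+(1+\xi)\nu j$. Using $j\log(j/y)\ge j-y$ in (2.12), together with $(1+\xi)e^{4\xi}\le1+\gamma$, we get

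$$
\mathbb E\,t+(1+\xi)\Gamma\,\mathbb E\,\Delta\le\nu q+(1+\xi)e^{4\xi}\nu\ell\chi_k\le(1+\gamma)\,\nu(q+\ell\chi_k).
$$

*The round fails.* Then $j=J\ge q$, so $\mathbb E\,t\le(2+\xi)\nu J$. The logarithm in (2.12) is at least $\log10-\frac14>2$. Hence

$$
\mathbb E\,t+(1+\xi)\Gamma\,\mathbb E\,\Delta\le0 .
$$

Each system has at most one successful round. The potential is nonnegative, and $\Psi_0(I)=0$. By Lemma 2.2 c) and the symmetry of $\Phi$, passing from $\Psi_{k-1}$ to $\Psi_k$ raises it by at most $2\rho\,\delta(N_{k-1},N_k)$.

Sum the above inequalities over the first $m$ rounds and let $m\to\infty$. Since $2\rho(1+\xi)\Gamma\le9\rho^2W/\xi^2$, we obtain (2.7). In particular $\mathbb E\,T<\infty$, so the method terminates with probability one.

Finally, $p=O(\omega/\gamma)$, $\log(2/\tau)=O(\omega)$, $J=O(q+K\omega)$ and $L=O(q+K)$. Therefore $W=O((q+K)\omega^2\gamma^{-3/2})$, which gives the last claim. □

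**Remark 2.2** Lemma 2.1 also explains the role of the absolute value in [9]. Suppose that $N\succ0$ and $\Lambda[NA]\subseteq\{-1,+1\}$. Take $M=|A|^{-1}$ and $X=\log|A|$. Lemma 2.1 gives $\langle X,Z\rangle\le0$, and Lemma 2.2 a) then gives

$$
\Phi(I,|A|^{-1})+\Phi(|A|^{-1},N)\le\Phi(I,N).
$$

Thus $|A|^{-1}$ is the perfect preconditioner nearest to $I$, and moving to it does not increase the distance to any other perfect one. Our update is a randomized low rank substitute for this projection.

**Remark 2.3** The ordering of the weights cannot be dropped. Let $M=I$, $A=\mathrm{diag}(2a,-a,1)$ with $a$ large, and

$$
N=|A|^{-1/2}\left[\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}\oplus1\right]|A|^{-1/2}.
$$

Then $\Lambda[NA]=\{-1,+1\}$ for all $t$, while the $(2,2)$ entry of $\log N$ is asymptotic to $t/3$ as $t\to\infty$. A Krylov run which sees the outlier $-a$ but misses $2a$ suggests reducing $M$ along the second coordinate. By Lemma 2.2 a), for large $t$ this moves $M$ *away* from $N$. For this reason our updates start from random vectors instead of $b_k$.

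**Remark 2.4** Suppose that the $N_k$ are diagonal, or block diagonal with a known pattern, as are the scalings considered in [9]. Take $h=n$ and replace $X$ by its block diagonal part. Then $M$ and $Z$ remain block diagonal, $\langle X,Z\rangle$ is unchanged, and none of the three norms of $X$ increases. Hence (2.7) still holds, and the preconditioner needs only the storage of its blocks.

We now single out two simple consequences.

**Corollary 2.6** *Let the sequence of systems be fixed in advance, and let $q=1$.*

*a) Let $N\in\mathcal B$ satisfy $\mathrm{rank}(N-I)\le r$ and $\kappa[NA_k]^{\nu/2}\le K$ for all $k$. With $h=\min\{n,\lceil32r\rho/\gamma\rceil\}$, the method satisfies*

$$
\mathbb E\,T\le(1+\gamma)\sum_{k=1}^s\nu\big(1+\ell\,\kappa[NA_k]^{\nu/2}\big)+c\,Kr\rho\,(\omega/\gamma)^4,
$$

*where $c$ is an absolute constant. The last term does not depend on $s$.*

*b) Let $F_kx=b_k$ be nonsingular, possibly nonsymmetric, systems of order $n/2$. Let $S_k$ and $T_k$ be nonsingular left and right preconditioners with $\mathrm{cond}_2(S_kF_kT_k)\le K$. Suppose that $N_k=\mathrm{diag}(S_k^TS_k,\,T_kT_k^T)$ lies in $\mathcal B$, and take $h=n$, $\nu=2$. Then the systems can be solved to relative residual $\varepsilon$ within the bound (2.7), where $\chi_k=\mathrm{cond}_2(S_kF_kT_k)$ and $T$ counts pairs of products with $F_k$ and $F_k^T$.*

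**Proof:** For a), take $N_k=N$ in Theorem 2.5, so that $P=\|\log N\|_1\le r\rho$. For b), apply the theorem to

$$
A_k=\begin{pmatrix}0&F_k\\F_k^T&0\end{pmatrix}
$$

with right hand side $(b_k,0)$. The eigenvalues of $N_kA_k$ are the singular values of $S_kF_kT_k$, taken with both signs. The second block of the computed vector is the required solution. □

**Remark 2.5** As an example, consider KKT matrices

$$
A_k=\begin{pmatrix}H_k&E^T\\E&0\end{pmatrix},
$$

where $E$ is a fixed matrix with $r$ independent rows and $H_k$ varies arbitrarily within $I\preceq H_k\preceq\mu I$. The eigenvalue bounds of Rusten and Winther [21], applied with $N=\mathrm{diag}(I,(\mu+1)(EE^T)^{-1})$, place the moduli of the eigenvalues of $NA_k$ in $[1,\mu+1]$. So Corollary 2.6 a) applies with $K=\mu+1$, for any $\rho\ge\max\{1,\|\log N\|\}$. The conditioning of $E$ enters only through the logarithmic parameter $\rho$, and the method needs to know neither $E$ nor the block structure.

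We finally ask whether (2.7) can be improved. For $P=0$ the problem includes unpreconditioned symmetric systems, for which $\Omega(K\log(1/\varepsilon))$ products are necessary in high dimension [5]. The next result concerns the second term. It is related to the dimension-dependent lower bounds of [4]. The identity in its proof is a matrix analogue of knot insertion for B-splines [3]; see [19] for the link between splines and blocks of random matrices.

**Theorem 2.7** *Let $K\ge1$ and $s\ge1$. Let $m\ge8$ be a multiple of 4, $n\ge m$ and $\varepsilon\le1/(8m)$. Consider any randomized method which accesses the matrices only through products, and which always satisfies (2.2) before the next system is disclosed. There are $s$ symmetric systems of order $n$, and reference preconditioners in $\mathcal B$ with $\rho=\log(2m)$, such that*

$$
\kappa[N_kA_k]\le K,\qquad P\le\bar P:=16sm/K,\qquad \mathbb E\,T\ge sm/16 .
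$$

*In particular, $\mathbb E\,T\ge K(s+\bar P)/272$ if $m\ge K$.*

**Proof:** It suffices to treat $n=m$, since we may border $A_k$ by $2I$, $N_k$ by $I$ and $b_k$ by zeros. We use a fixed unit right hand side $b$.

Let $d=m/2$, and let $\lambda_1,\dots,\lambda_d$ be the zeros of the Chebyshev polynomial $T_d$. They are the numbers $\pm\sin((2i-1)\pi/(2d))$, $i\le d/2$, with moduli at least $(2i-1)/d$. Let $a_i$ be the Lagrange coefficients such that $f(0)=\sum a_if(\lambda_i)$ whenever $\deg f<d$. Since $|T_d'(\lambda_i)|\ge d$,

$$
|a_i|=\frac{1}{|\lambda_iT_d'(\lambda_i)|}\le1 .
$$

Let $\Sigma_0$ be the diagonal matrix containing each $\lambda_i$ twice. Let $\Sigma_i$ be obtained from it by replacing both copies of $\lambda_i$ with zero. Let $\mu_i$ be the law of $Q\Sigma_iQ^T$, with $Q$ Haar orthogonal, and put $\mu=\mu_0-\sum_{i\ge1}a_i\mu_i$.

We claim that the Fourier transform of $\mu$ vanishes on all symmetric matrices of rank less than $d$. Let $Y\in\mathbb R^{m\times(d-1)}$ have independent centered normal entries of variance $1/2$. At a symmetric pair $(X_0,X_1)$, the characteristic function of $(Y^TY,\,Y^T\Sigma_0Y)$ equals

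$$
\prod_{j=1}^d\frac1{f(\lambda_j)},\qquad f(\lambda)=\det[I-\mathrm i(X_0+\lambda X_1)].
$$

For $\Sigma_i$, the factor $f(\lambda_i)$ is replaced by $f(0)$. The polynomial $f$ has degree less than $d$ and no real zeros. Divide $f(0)=\sum a_if(\lambda_i)$ by $f(0)\prod_jf(\lambda_j)$. This shows that the law of the pair for $\Sigma_0$ is the combination, with coefficients $a_i$, of the laws for the $\Sigma_i$.

The same relation then holds for $(Y^TY)^{-1/2}Y^T\Sigma_iY(Y^TY)^{-1/2}$, which is distributed as the leading block of order $d-1$ of $Q\Sigma_iQ^T$. Orthogonal invariance proves the claim.

Let $\mathbb P_i$ be the law of $A=Q\Sigma_iQ^T+E$. Here $E$ is an independent nondegenerate Gaussian symmetric matrix, so small that the event $\|E\|>\varepsilon/(2m)$ has probability at most $1/(16m)$. The signed measure $\mathbb P_0-\sum a_i\mathbb P_i$ has a Schwartz density $\varphi$, whose Fourier transform still vanishes in rank less than $d$.

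For a subspace $V$, let $\mathcal N_V$ be the space of symmetric matrices which annihilate $V$. Matrices orthogonal to $\mathcal N_V$ have rank at most $2\dim V$. By the Fourier slice theorem, $\varphi$ integrates to zero over every translate of $\mathcal N_V$ if $2\dim V<d$.

Fix the random bits of the method and the earlier systems. Stop it after $t=m/4-2$ products on $A$, and let $x$ be its output, or zero if it has not finished. Compute $Ax$ with one more product. The event

$$
\mathcal E=\{\|b-Ax\|\le\varepsilon,\ \|x\|\le2m\}
$$

is determined by these $t+1$ answers, and $2(t+1)<d$.

The matrices consistent with given initial answers form a translate of some $\mathcal N_V$. On this translate the next query $v$ is fixed, and the fibres of $A\mapsto Av$ are translates of $\mathcal N_{V+\mathrm{span}\{v\}}$. After the last answer, the indicator of $\mathcal E$ is constant on each fibre. Backward induction and Fubini's theorem thus give $\int_{\mathcal E}\varphi=0$, that is,

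$$
\mathbb P_0(\mathcal E)=\sum_{i=1}^da_i\,\mathbb P_i(\mathcal E).
$$

For $i\ge1$, let $\Pi$ be the orthogonal projector onto the kernel of $Q\Sigma_iQ^T$. If $\|E\|\le\varepsilon/(2m)$, then $\mathcal E$ implies $\|\Pi b\|\le2\varepsilon$. The variable $\|\Pi b\|^2$ has the $\mathrm{Beta}(1,m/2-1)$ distribution, so this has probability at most $2m\varepsilon^2\le1/(32m)$. Hence

$$
\mathbb P_0(\mathcal E)\le\frac m2\Big(\frac1{32m}+\frac1{16m}\Big)=\frac3{64}.
$$

Now draw $A_1,\dots,A_s$ independently from $\mathbb P_0$, conditioned on $\|E\|\le\varepsilon/(2m)$. Each $A_k$ has norm at most 2, and its $i$-th group of four smallest singular values is bounded below by $i/m$. In particular, a vector satisfying (2.2) has norm at most $2m$. So the method finishes a given system within $t$ products with probability less than $1/2$. It therefore spends at least $(t+1)/2\ge m/16$ products per system on average, and some fixed realization of the sequence gives $\mathbb E\,T\ge sm/16$.

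Finally, take $N_k=\max\{I,(2/K)|A_k|^{-1}\}$. The eigenvalues of $N_kA_k$ have moduli in $[2/K,2]$, and $\|\log N_k\|\le\log(2m)$. Moreover

$$
\|\log N_k\|_1\le4\sum_{i\ge1}\Big(\log\frac{2m}{Ki}\Big)_+\le\frac{8m}K .
$$

The triangle inequality for $\delta$ gives $P\le16sm/K$. If $m\ge K$, then $K(s+\bar P)\le17sm$, which proves the last statement. □

**Remark 2.6** Take $n=m\ge K$ and $\varepsilon=1/(8m)$ in Theorem 2.7. On the same class of sequences, Theorem 2.5 with $q=\gamma=1$ and $h=n$ gives $\mathbb E\,T=O(K(s+\bar P)\log^4m)$. The two bounds agree up to the logarithmic factor.

## 3 Conclusions

We have shown that a positive definite preconditioner for a sequence of indefinite systems can be learned from matrix-vector products while the systems are being solved. Under Assumption 2.1, the expected cost is within a factor $1+\gamma$ of the classical MINRES bounds of an unknown reference sequence, apart from a charge for its motion. For $q=1$ and fixed $\gamma$, no randomized method can reduce that charge by more than logarithmic factors in the worst case. The preconditioners keep the identity plus low rank structure of [9], and no closeness of consecutive matrices is required.

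The result has some limits. The comparison is with iteration bounds, and a reference preconditioner may do better than its bound, for instance by creating interior clusters or very unequal positive and negative intervals. The updates use separate Krylov runs from random vectors, although these add at most a fraction $\gamma/16$ to the expected number of MINRES iterations. The analysis assumes exact arithmetic and known values of $K$ and $\rho$. Its constants are large, and we have not tested the method numerically.

It would be of interest to compete with bounds which use the signs of the preconditioned eigenvalues, since the Hessians met in nonconvex optimization are often only mildly indefinite. It is also open whether the random starts can be avoided, in view of Remark 2.3.
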